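# The minimal control time of a quadratic 2×2 degenerate parabolic system at resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two coupled parabolic equations with diffusion $x^\alpha$, $0\le\alpha<2$, one boundary control, and the reaction term $b\,y_2^2$, $b\in\mathbb R^2\setminus\{0\}$. Solutions are required to have $y_2$ bounded. The coupling is assumed resonant, so that the linearized system is not null controllable, and we ask whether the nonlinearity recovers the lost directions. In short time it does not, whatever the size of the control. For small bounded data and small controls, it does so in large time if and only if each of finitely many explicit Bessel integrals changes sign. For $b=(1,\varepsilon)$ and $\varepsilon\downarrow0$, the corresponding minimal time is asymptotic, at every resonance, to
$$\frac{2\,\Gamma(1/4)^2}{(2-\alpha)\,\pi^{3/2}}\sqrt{\frac{3\varepsilon}{5}} .$$

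## 1. Introduction

Local null controllability of a nonlinear parabolic system is usually deduced from that of its linearization. With a single boundary control, this argument breaks down at the values of the coupling where two eigenvalues collide. We study those values for the system
$$
\begin{cases}
y_t-(x^\alpha y_x)_x-Ay=b\,y_2^2 &\text{in } Q_T=(0,T)\times(0,1),\\
y(t,1)=Bv(t),\\
y(t,0)=0\ \text{ if }0\le\alpha<1,\qquad (x^\alpha y_x)(t,0)=0\ \text{ if }1\le\alpha<2,\\
y(0,\cdot)=y_0 .
\end{cases}\tag{1.1}
$$
The state is $y=(y_1,y_2)$, the control is $v\in L^2(0,T)$, and
$$A=\begin{pmatrix}0&a_1\\1&a_2\end{pmatrix},\qquad B=\binom10,\qquad b=\binom{b_1}{b_2}\in\mathbb R^2 .$$
Let $\mu_1,\mu_2$ be the eigenvalues of the real matrix $A$. Those of $-\partial_x(x^\alpha\partial_x)$ are $\lambda_k=\kappa_\alpha^2j_{\nu_\alpha,k}^2$, where $\kappa_\alpha=1-\alpha/2$, $\nu_\alpha=|1-\alpha|/(2-\alpha)$, and $j_{\nu,k}$ is the $k$-th positive zero of $J_\nu$.

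Null controllability of the linear system requires $\lambda_n-\lambda_l\ne\mu_2-\mu_1$ for all $n\neq l$. This was found in [11] for $\alpha=0$; see [1, 2] for the degenerate case. Arias, Hajjaj and Sbai [2] keep this condition in their local result for nonlinear systems, which follows the treatment of a phase-field model in [12]. The terms $b\,y_2^2$ are exactly the polynomial nonlinearities allowed in [2].

We ask whether the nonlinear system needs this condition. Thus we assume throughout that the coupling is *resonant*:
$$\lambda_n-\lambda_l=\mu_2-\mu_1\quad\text{for some }n>l\ge1. \tag{1.2}$$
Then $\mu_1<\mu_2$ are real, and (1.2) holds for finitely many pairs $(n_j,l_j)$, $1\le j\le m$. For instance, $m=2$ when $\alpha=0$ and $\mu_2-\mu_1=15\pi^2$.

A *solution* of (1.1) means a solution by transposition with $y_2\in L^\infty(Q_T)$. Our first result places no restriction on the size of the control or of the solution.

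**Theorem 1.1.** *Let $\alpha\in[0,2)$ and $b\ne0$, and assume (1.2). There exist $T_0>0$ and $\bar y\in C_c^\infty(0,1)^2$ such that, for all $\delta>0$, $T\le T_0$ and $v\in L^2(0,T)$, system (1.1) has no solution with $y_0=\delta\bar y$ and $y(T)=0$.*

We call (1.1) *locally null controllable with small controls* at time $T$ if, for every $\eta>0$, every $y_0$ sufficiently small in $L^\infty(0,1)^2$ can be driven to zero at time $T$ with $\|v\|_{L^2}\le\eta$. This property persists when $T$ increases. Let $T_*(b)\in[T_0,+\infty]$ be the infimum of the times at which it holds.

To describe $T_*$, let $\phi_k$ be the eigenfunction for $\lambda_k$ with $\phi_k'(1)=-1$, let $V_i=(1,\mu_i)$, and set
$$\Lambda_j=\lambda_{n_j}-\mu_2=\lambda_{l_j}-\mu_1,\qquad \Psi_j=\frac{V_2\phi_{n_j}-V_1\phi_{l_j}}{\mu_2-\mu_1},\qquad w_j=b\cdot\Psi_j .$$
The $\Lambda_j$ are distinct. With $\ell=1/\kappa_\alpha$ and $I_\nu$ the modified Bessel function, define
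$$E(x,z)=x^{\frac{1-\alpha}2}\frac{I_{\nu_\alpha}(\ell x^{\kappa_\alpha}\sqrt z)}{I_{\nu_\alpha}(\ell\sqrt z)},\qquad G(x,z)=\frac{E(x,z-\mu_2)-E(x,z-\mu_1)}{\mu_2-\mu_1},$$
$$K_j(\omega)=\int_0^1w_j(x)\,\big|G(x,-\tfrac12\Lambda_j+i\omega)\big|^2dx,\qquad\omega\in\mathbb R\setminus\{0\}.$$
Let $\mathcal N_T$ be the space of controls that drive the linearized system from zero to zero in time $T$. For $v\in\mathcal N_T$, let $u_v$ be the second component of that trajectory, and put
$$q_j(v)=\iint e^{\Lambda_jt}\,w_j\,u_v^2\,dx\,dt,\qquad q=(q_1,\dots,q_m).$$

**Theorem 1.2.** *Let $\alpha\in[0,2)$ and $b\ne0$, and assume (1.2).*

*a) $T_*(b)<+\infty$ if and only if each of $K_1,\dots,K_m$ takes both signs.*

*b) If $m=1$, then $T_*(b)=\inf\{T: q_1\text{ takes both signs on }\mathcal N_T\}$. For $T>T_*(b)$, small data have null controls with $\|v\|_{L^2}\le C\|y_0\|_\infty^{1/2}$.*

Our main result computes the minimal time to leading order when the reaction acts mostly on the controlled equation. Put
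$$c_\alpha=\frac{2}{2-\alpha}\,\frac{\Gamma(1/4)^2}{\pi^{3/2}} .$$

**Theorem 1.3.** *Let $\alpha\in[0,2)$, assume (1.2), and let $b=(1,\varepsilon)$.*

*a) $T_*(b)$ is finite for small $\varepsilon>0$, and*
$$\lim_{\varepsilon\downarrow0}\frac{T_*(b)}{\sqrt\varepsilon}=c_\alpha\sqrt{\frac35}=\frac{3.657\ldots}{2-\alpha}.$$

*b) If $\mu_2-\mu_1=\lambda_2-\lambda_1$, $\varepsilon\le0$ and $1+\varepsilon\mu_2>0$, then the conclusion of Theorem 1.1 holds for all $T>0$. In particular $T_*(b)=+\infty$.*

The limit in a) depends neither on the resonant matrix $A$ nor on $m$. At the resonance in b), the minimal time tends to $0$ as $\varepsilon\downarrow0$ and is infinite at $\varepsilon=0$.

The formula comes from comparing two frequencies. The quadratic drift reverses its direction near the frequency $5/(3\varepsilon)$. On the other hand, controls in $\mathcal N_T$ can concentrate at any frequency above $(c_\alpha/T)^2$, but not below it (Proposition 4.3).

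Quadratic expansions around an uncontrollable linearization have a long history; see [8, Chapter 8]. They give large-time controllability of KdV at some critical lengths [6, 7], and small-time obstructions, for small controls, for Burgers, other parabolic equations and KdV [15, 3, 9]. Zhuo and Liu [19] use the Lax pair to obtain an obstruction for KdV at lengths $2\pi n$ with controls of any size. Beauchard and Morancey [4] bound the minimal time of a bilinear Schrödinger equation through the sign of a quadratic form, and Theorem 1.2 b) is in their spirit. We know of no earlier sharp asymptotic formula for a minimal time of this kind.

Several of our tools are borrowed. The Fourier analysis of controls from zero to zero follows [9], the use of time translations follows [6, 7], and the source term method is that of [14]. The a priori bound behind Theorem 1.1 is a test function argument as in [16]. Lemma 4.2 is a construction of Mhaskar–Rakhmanov–Saff type [17], discretized as in [13]. A closely related Phragmén–Lindelöf problem gives the bound of Dardé and Ervedoza [10] on the cost of fast controls for the heat equation. Their constant $0.6966\ldots$ agrees numerically with $c_0^2/8$.

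### Plan of the paper

Section 2 treats well-posedness. Section 3 studies the transfer function $G$ and the forms $q_j$. Section 4 concerns the linear system and determines the frequency threshold of $\mathcal N_T$. The three theorems are proved in Section 5. Two technical proofs are given in the Appendix.

## 2. Preliminary results

### 2.1. Functional framework

Write $\Delta_\alpha=\partial_x(x^\alpha\partial_x)$. The space $H^1_\alpha$ consists of the $u\in L^2(0,1)$ with $x^{\alpha/2}u_x\in L^2(0,1)$, $u(1)=0$, and also $u(0)=0$ if $\alpha<1$. Its dual is $H^{-1}_\alpha$. The associated realization of $\Delta_\alpha$ is self-adjoint, and its semigroup is contractive on $L^\infty$. We work with bounded data because $H^1_\alpha\not\subset L^\infty$ when $\alpha\ge1$.

By their explicit form [2, Section 3], the $\phi_k$ are bounded, analytic on $(0,1]$, and satisfy $\|\phi_k\|_{L^2}^2=(2\kappa_\alpha\lambda_k)^{-1}$. Hence, with $y_{ik}=\langle y,V_i\phi_k\rangle$,
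$$\|y\|^2_{H^{-1}_\alpha}\asymp\sum_{i,k}|y_{ik}|^2,\qquad \|y\|^2_{L^2}\asymp\sum_{i,k}\lambda_k|y_{ik}|^2 .$$
Controls are extended by zero to $\mathbb R$, and $\hat v(z)=\int v(t)e^{-zt}dt$.

### 2.2. Well-posedness

Consider, with the boundary and initial conditions of (1.1), the linear system
$$y_t-\Delta_\alpha y-Ay=g. \tag{2.1}$$
Since $A^*V_i=\mu_iV_i$, its solution by transposition is determined by
$$y_{ik}'+(\lambda_k-\mu_i)y_{ik}=f_{ik},\qquad f_{ik}=v+\langle g,V_i\phi_k\rangle. \tag{2.2}$$
For arbitrary right-hand sides $f_{ik}$, these scalar equations give
$$\|y\|_{L^2(Q_T)}^2+\|y\|^2_{C([0,T];H^{-1}_\alpha)}\le C\Big(\|y_0\|^2_{H^{-1}_\alpha}+\sum_{i,k}\lambda_k^{-1}\|f_{ik}\|^2_{L^2(0,T)}\Big). \tag{2.3}$$
As $\sum\lambda_k^{-1}<\infty$, this covers $v\in L^2(0,T)$ and $g\in L^2(Q_T)^2$. The constants in (2.3) and in the next statement stay bounded when $T$ does.

**Proposition 2.1.** *a) The solution of (2.1) satisfies $\|y_2\|_\infty\le C(\|y_0\|_\infty+\|v\|_{L^2}+\|g\|_\infty)$. If $v=0$, then $\|y(t)\|_\infty\le C\big(\|y_0\|_\infty+\int_0^t\|g(s)\|_\infty ds\big)$.*

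*b) System (1.1) has at most one solution. If $\|y_0\|_\infty+\|v\|_{L^2}$ is small, the solution exists, $\|y_2\|_\infty\le C(\|y_0\|_\infty+\|v\|_{L^2})$, and $y_2\in L^\infty(Q_T)$ depends continuously on $(y_0,v)$.*

The proof is in Appendix A.1.

## 3. Spectral properties at resonance

### 3.1. The transfer function

The function $E(\cdot,z)$ solves $\Delta_\alpha E=zE$ with $E(1,z)=1$ and the boundary condition at $0$. Decomposing $B$ along the eigenvectors of $A$, we find that $\hat y_2(x,z)=G(x,z)\hat v(z)$ for $\Re z>\mu_2$, when $y_0=0$ and $g=0$. Moreover,
$$E(x,z)=x^{(1-\alpha)_+}\frac{D(x^{2-\alpha}z)}{D(z)},\qquad D(z)=\prod_{k\ge1}\Big(1+\frac z{\lambda_k}\Big).$$
So the poles of $G$ are simple and lie among the points $\mu_i-\lambda_k$. The asymptotics of $I_\nu$ [18] give, for some $c>0$,
$$D(z)\sim c\,z^{-\nu_\alpha/2-1/4}e^{\ell\sqrt z}\qquad(|z|\to\infty,\ |\arg z|\le3\pi/4). \tag{3.1}$$

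**Lemma 3.1.** *Fix $\sigma\in\mathbb R$. For $|\omega|\ge1$,*
$$|G(x,\sigma+i\omega)|\le C|\omega|^{-1}e^{-c(1-x)\sqrt{|\omega|}} .$$
*If $h\to0^+$ and $h^2\omega\to\theta>0$, then for every $s\ge0$,*
$$h^{-2}G(1-hs,\sigma+i\omega)\to\Phi_\theta(s):=\frac{s}{2\sqrt{i\theta}}\,e^{-s\sqrt{i\theta}} .$$

*Proof.* We have $\ell(1-x^{\kappa_\alpha})\ge1-x$, and the two sides are equivalent as $x\to1$. Hence (3.1) gives $|E(x,z)|\le Ce^{-c(1-x)\sqrt{|z|}}$ in the sector. It also gives $E(1-hs,\zeta/h^2)\to e^{-s\sqrt\zeta}$, locally uniformly in the open sector.

Now $G(x,z)$ is the mean of $-\partial_zE(x,z-\mu)$ over $\mu\in[\mu_1,\mu_2]$. For large $|\omega|$, both claims follow from Cauchy's formula on the disc of centre $i\omega$ and radius $|\omega|/2$. For bounded $|\omega|\ge1$, the estimate follows by continuity. ∎

By dominated convergence, for every integer $n\ge0$,
$$\int_0^1(1-x)^n|G(x,\sigma+i\omega)|^2dx\sim\frac{(n+2)!}{2^{(n+7)/2}}\,|\omega|^{-(n+5)/2}\qquad(|\omega|\to\infty). \tag{3.2}$$

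### 3.2. The lost directions

Set $\Pi_j(y)=\langle y,\Psi_j\rangle$ and $\Pi=(\Pi_1,\dots,\Pi_m)$. When the two equations (2.2) associated with $\Lambda_j$ are subtracted, the control cancels:
$$\tfrac{d}{dt}\Pi_j(y)+\Lambda_j\Pi_j(y)=\Pi_j(g).$$
Therefore every solution of (1.1) satisfies
$$e^{\Lambda_jT}\Pi_j(y(T))-\Pi_j(y_0)=\iint_{Q_T}e^{\Lambda_jt}\,w_j\,y_2^2 . \tag{3.3}$$
With $r=1-x$, the equation for $\phi_k$ yields $\Psi_j=\big(-r^3/6+O(r^4),\ r+O(r^2)\big)$. By (3.2),
$$K_j(\omega)=\frac{3b_2}{8|\omega|^3}(1+o(1))-\frac{5b_1}{8\omega^4}(1+o(1))\qquad(|\omega|\to\infty), \tag{3.4}$$
where the terms $o(1)$ do not depend on $b$.

Changing $(y,v,b)$ into $(-y,-v,-b)$, we may assume that $b_2>0$ or $b_2=0>b_1$. We do so everywhere except in the proof of Theorem 1.3 b). Put $d=1$ in the first case and $d=3$ in the second. For some $x_0\in(0,1)$,
$$w_j\ge c(1-x)^d\ \text{ on }[x_0,1],\qquad |w_j|\le C(1-x)^d\ \text{ on }(0,1). \tag{3.5}$$
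We write $\|u\|_*^2=\iint(1-x)^du^2\,dx\,dt$.

For a compact interval $J$, let $\mathcal N_J$ be the space of real $v\in L^2(\mathbb R)$, supported in $J$, with $\hat v(\mu_i-\lambda_k)=0$ for all $i,k$. By (2.2), $\mathcal N_T=\mathcal N_{[0,T]}$. These spaces are nontrivial by Müntz's theorem. They are infinite dimensional, because translates of a nonzero compactly supported distribution are linearly independent.

For $v\in\mathcal N_J$, the function $u_v$ vanishes for $t\notin J$, and $\hat u_v=G\hat v$ on $\mathbb C$. Thus
$$q_j(v)=\frac1{2\pi}\int K_j(\omega)\,|\hat v(-\tfrac12\Lambda_j+i\omega)|^2d\omega,\qquad q_j(v(\cdot-\tau))=e^{\Lambda_j\tau}q_j(v). \tag{3.6}$$
Define $T_j=\inf\{T: q_j\text{ takes a negative value on }\mathcal N_T\}$ for $1\le j\le m$.

**Lemma 3.2.** *The form $q_j$ takes positive values on every $\mathcal N_T$. If $T<T_j$, then $q_j(v)\ge c\|u_v\|_*^2$ on $\mathcal N_T$ for some $c>0$.*

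*Proof.* Let $X_T$ be the closure of $\mathcal N_T$ in $X=H^{-(d+5)/4}(\mathbb R)$. It embeds compactly in $H^{-3}(\mathbb R)$.

Fix $\sigma>\mu_2$. The integral in (3.2) is then continuous and positive in $\omega$, so Plancherel's theorem gives $\|u_v\|_*\asymp\|v\|_X$ on $\mathcal N_T$. Likewise, Lemma 3.1 gives $\iint_{x<x_0}u_v^2\le C\|v\|^2_{H^{-3}}$. By (3.5), $q_j$ extends continuously to $X_T$ and
$$q_j(v)\ge c\|v\|_X^2-C\|v\|^2_{H^{-3}} . \tag{3.7}$$
Hence any subspace of $X_T$ on which $q_j\le0$ is finite dimensional. This proves the first claim.

Let $T<T'<T_j$, so that $q_j\ge0$ on $X_{T'}$. Suppose that $q_j(v_n)\to0$, with $v_n\in\mathcal N_T$ and $\|v_n\|_X=1$. A weak limit point $v$ is nonzero by (3.7), and $q_j(v)=0$ by lower semicontinuity. By (3.6), $q_j$ vanishes at $v(\cdot-\tau)$ for $0\le\tau\le T'-T$. The zeros of a nonnegative quadratic form make up a subspace, which here is infinite dimensional. This contradicts (3.7) on $X_{T'}$. ∎

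## 4. Boundary controllability of the linear system

### 4.1. Null controllable data

We use the following case of [5, Theorem 1.5]. Let $0<\sigma_1<\sigma_2<\cdots$ satisfy $\inf(\sigma_{k+1}-\sigma_k)>0$ and $|\sigma_k-\sigma_n|\ge c|k^2-n^2|$ for $|k-n|\ge2$, and suppose that $\#\{k:\sigma_k\le r\}=c'\sqrt r+O(1)$, with $c,c'>0$. Then, for small $T$, the functions $e^{-\sigma_kt}$ have a biorthogonal family in $L^2(-T/2,T/2)$ with norms at most $Ce^{C\sqrt{\sigma_k}+C/T}$.

**Proposition 4.1.** *There exist $C,M>0$ with the following property. For every $T>0$, each $y_0\in(H^{-1}_\alpha)^2$ with $\Pi(y_0)=0$ has a null control for (2.1) with $g=0$, depending linearly on $y_0$, such that $\|v\|_{L^2}\le Ce^{M/T}\|y_0\|_{H^{-1}_\alpha}$.*

*Proof.* We may assume $T$ small. By (2.2), we must solve
$$\int_0^Tv(t)\,e^{-(\lambda_k-\mu_i)(T-t)}dt=-e^{-(\lambda_k-\mu_i)T}y_{ik}(0).$$
The two equations associated with $\Lambda_j$ coincide, because $\Pi_j(y_0)=0$. Since $\lambda_k=\kappa_\alpha^2\pi^2(k+\nu_\alpha/2-1/4)^2+O(1)$, the distinct values $\sigma_n$ of $\lambda_k-\mu_i+\mu_2$ satisfy the assumptions above. The biorthogonal series solves the moment problem, and its norm is at most
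$$C\sum_ne^{-\sigma_nT/2+C\sqrt{\sigma_n}+C/T}\|y_0\|_{H^{-1}_\alpha}\le Ce^{M/T}\|y_0\|_{H^{-1}_\alpha}.\qquad∎$$

### 4.2. The frequency threshold for controls from zero to zero

Set
$$\Omega_T=\Big(\frac{c_\alpha}T\Big)^2,\qquad W(z)=1+\|G(\cdot,z)\|_{L^2}^2,\qquad F(z)=\frac{D(z-\mu_1)D(z-\mu_2)}{\prod_j(z+\Lambda_j)} .$$
The entire function $F$ has order $1/2$. Its zeros are simple and are exactly the points $\mu_i-\lambda_k$, so $FG$ is entire in $z$. For fixed $\sigma$, (3.1) and Lemma 3.1 give
$$(W^{1/2}|F|)(\sigma+i\omega)\le Ce^{\ell\sqrt{2|\omega|}}\quad(\omega\in\mathbb R),\qquad |F(\sigma+i\omega)|\ge c|\omega|^{-C}e^{\ell\sqrt{2|\omega|}}\quad(|\omega|\ge1). \tag{4.1}$$
The next lemma, proved in Appendix A.2, describes how a function of exponential type can compensate this growth.

**Lemma 4.2.** *For small $T$ there exist a continuous function $U_T$ on $\mathbb C$, harmonic outside $S_T=\{\omega\in\mathbb R:|\omega|\ge\Omega_T\}$, and an entire function $\mathcal M_T$ of exponential type at most $T/2$, such that:*

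1. *$U_T(\omega)=-\ell\sqrt{2|\omega|}-T^{-1}Z(\omega/\Omega_T)$ on $\mathbb R$, where $Z$ is a fixed continuous function, positive on $(-1,1)$ and zero elsewhere;*
2. *$U_T(\zeta)\ge\frac T2|\Im\zeta|-C_T(1+|\zeta|^{1/2})$ on $\mathbb C$;*
3. *$\big|\log|\mathcal M_T(\omega)|-U_T(\omega)\big|\le C\log(2+|\omega|)$ on $\mathbb R$, with $C$ independent of $T$.*

**Proposition 4.3.** *a) Let $\sigma\in\mathbb R$ and $0<\eta<1$. There is $c>0$ such that, for small $T$ and all $v\in\mathcal N_T$,*
$$\int_{|\omega|\le\eta\Omega_T}(W|\hat v|^2)(\sigma+i\omega)\,d\omega\le e^{-c/T}\int_{|\omega|\ge\eta\Omega_T}|\hat v(\sigma+i\omega)|^2\,\frac{d\omega}{|\omega|^3}.$$

*b) Let $J$ be a compact interval and $\theta>(c_\alpha/|J|)^2$. For small $h>0$ there is $v_h\in\mathcal N_{hJ}+i\mathcal N_{hJ}$ with $\|v_h\|_{L^2}=1$ and*
$$\int_{|\omega-\theta h^{-2}|\ge h^{-3/2}}(W|\hat v_h|^2)(i\omega)\,d\omega=O(h^n)\quad\text{for every }n.$$

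We call such a family $(v_h)$ a *packet of frequency $\theta$ in $J$*.

*Proof.* a) Let $T\le1$ and $v\ne0$. Put $\Omega=\Omega_T$ and
$$N^2=\int|\hat v(\sigma+i\omega)|^2(1+|\omega|)^{-3}d\omega .$$
Pair $e^{-\sigma t}v\in H^{-3/2}$ with $e^{-i\omega t}$ times a fixed cutoff equal to $1$ on $[0,1]$. This gives $|\hat v(\sigma+i\omega)|\le CN(1+|\omega|)^{3/2}$.

The function $f(\zeta)=e^{iT\zeta/2}(\hat v/F)(\sigma+i\zeta)$ is entire. It has exponential type at most $T/2$, because $F$ has order $1/2$. It is bounded on $\mathbb R$, so $|f(\zeta)|\le C_ve^{T|\Im\zeta|/2}$. By (4.1), $|f(\omega)|\le CN|\omega|^ne^{U_T(\omega)}$ on $S_T$, with $C$ and $n$ independent of $T$ and $v$. Consider
$$\log|f(\zeta)|-U_T(\zeta)-n\log\big|\Omega+\sqrt{\Omega^2-\zeta^2}\big|-\log(CN).$$
This function is subharmonic outside $S_T$, nonpositive on $S_T$, and bounded above by $O(1+|\zeta|^{1/2})$. The Phragmén–Lindelöf principle, with the barrier $\Re(\Omega^2-\zeta^2)^{3/8}$, shows that it is nonpositive everywhere. Hence
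$$|f(\omega)|\le CN(2\Omega)^ne^{-\ell\sqrt{2|\omega|}-c/T}\qquad(|\omega|\le\eta\Omega).$$
By (4.1), the left-hand side in a) is at most $e^{-c/T}N^2$ for small $T$. Since $N^2$ is at most the sum of the two integrals in a), the claim follows by absorption, with a smaller $c$.

b) By translation, assume $J=[0,\tau']$. Choose $\tau<\tau'$ with $\theta>(c_\alpha/\tau)^2$, and $\chi\in C_c^\infty(0,\tau'-\tau)$ with integral $1$. Put $T=\tau h$ and $\omega_0=\theta h^{-2}>\Omega_T$, and define
$$\hat v(i\omega)=F(i\omega)\,\mathcal M_T(\omega)\,e^{-iT\omega/2}\,\hat\chi\big(ih(\omega-\omega_0)\big).$$
By (4.1) and Lemma 4.2, uniformly in $h$,
$$(W^{1/2}|F|)(i\omega)\,|\mathcal M_T(\omega)|\le(2+|\omega|)^C\ \text{ on }\mathbb R,\qquad |F(i\omega)\mathcal M_T(\omega)|\ge|\omega|^{-C}\ \text{ on }S_T .$$
By the Paley–Wiener theorem, $v$ is supported in $hJ$. Its transform vanishes at the zeros of $F$, which are real, so $\Re v,\Im v\in\mathcal N_{hJ}$. Integration over $[\omega_0,\omega_0+1]$ gives $\|v\|_{L^2}\ge h^{C'}$. The rapid decay of $\hat\chi$ then gives the claim for $v_h=v/\|v\|_{L^2}$. ∎

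## 5. Boundary controllability of the nonlinear system

### 5.1. A sufficient condition and a necessary condition

We first adapt the method of [14] to the presence of lost directions.

**Lemma 5.1.** *Let $S>0$. On a small ball of $L^\infty(0,1)^2$ centred at $0$ there is a continuous map $\Xi$ into $\mathbb R^m$, with $|\Xi(y_0)|\le C\|y_0\|^2_\infty$, such that every $y_0$ with $\Pi(y_0)=\Xi(y_0)$ has a null control for (1.1) at time $S$, of norm at most $C\|y_0\|_\infty$.*

*Proof.* Let $\psi_j$ be the multiple of $(-\mu_1,1)\phi_{n_j}$ such that $\Pi_k(\psi_j)=\delta_{jk}$. It is an eigenfunction of $-\Delta_\alpha-A$ for $\Lambda_j$. Write $y^\flat=y-\sum_j\Pi_j(y)\psi_j$. Put
$$t_k=S\big(1-(2/3)^k\big),\qquad J_k=[t_k,t_{k+1}],\qquad \rho_k=\exp\big(-9MS^{-1}(3/2)^k\big).$$
The cost in Proposition 4.1 on $J_k$ is $C\rho_k^{-1/3}$, and $\rho_{k-1}^2=\rho_k^{4/3}$. Consider a source with $\|g\|_{\mathcal F}:=\sup_k\rho_k^{-2}\|g\|_{L^\infty(J_k\times(0,1))}<\infty$, and let $N=\|y_0\|_\infty+\|g\|_{\mathcal F}$.

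On each $J_k$, solve (2.1) with source $g^\flat$, zero datum and zero control, and call the final value $z_{k+1}$. Put $z_0=y_0^\flat$. Then $\Pi(z_k)=0$ and $\|z_k\|_\infty\le CN\rho_k^{4/3}$. On $J_k$, add the trajectory of Proposition 4.1 that drives $z_k$ to zero. The pieces join into a solution $\tilde y$ with some control $v$. Set
$$y(t)=\tilde y(t)-\sum_j\psi_j\int_t^Se^{\Lambda_j(s-t)}\Pi_j(g(s))\,ds .$$
Then $y$ solves (2.1) with source $g$, depends linearly on $(y_0,g)$, and has $y(0)^\flat=y_0^\flat$. By (2.3) and Proposition 2.1,
$$\|v\|_{L^2(J_k)}+\|y_2\|_{L^\infty(J_k\times(0,1))}+\|y\|_{C(J_k;H^{-1}_\alpha)}\le CN\rho_k .$$
In particular $y(S)=0$. For small $y_0$, the map $g\mapsto b\,y_2^2$ is a contraction on a small ball of $\mathcal F$. Its fixed point is continuous in $y_0$ and has norm $O(\|y_0\|_\infty^2)$. Take $\Xi(y_0)=\Pi(y(0))$. If $\Pi(y_0)=\Xi(y_0)$, then $y(0)=y_0$. ∎

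**Proposition 5.2.** *Suppose that there are an invertible matrix $P$ and a continuous map $\Theta:\mathbb R^m\to\mathcal N_T$ with*
$$\|\Theta(\zeta)\|_{L^2}\le C|\zeta|^{1/2},\qquad |Pq(\Theta(\zeta))-\zeta|\le\tfrac12|\zeta| .$$
*Then, at every time $T'>T$, small bounded data have null controls with $\|v\|_{L^2}\le C\|y_0\|_\infty^{1/2}$. In particular $T_*(b)\le T$.*

*Proof.* Let $r=\|y_0\|_\infty+|\zeta|$ be small, and solve (1.1) on $(0,T)$ with the control $\Theta(\zeta)$. By Proposition 2.1, $\|y_2\|_\infty\le Cr^{1/2}$, and $y$ differs by $O(r)$ in $L^\infty$ from the linear trajectory issued from zero. Hence $\|y(T)\|_\infty\le Cr$, and (3.3) gives
$$H_j(\zeta):=e^{\Lambda_jT}(\Pi_j-\Xi_j)(y(T))=\Pi_j(y_0)+q_j(\Theta(\zeta))+O(r^{3/2}),$$
where $\Xi$ corresponds to $S=T'-T$. For $C_1$ large and $y_0$ small, the continuous map $\zeta\mapsto\zeta-PH(\zeta)$ preserves the ball $|\zeta|\le C_1\|y_0\|_\infty$. Brouwer's theorem gives a zero of $H$. Lemma 5.1 then drives $y(T)$ to zero. ∎

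To construct $\Theta$ we shall use an elementary fact. Say that a family $(e_n)$ *positively spans* $\mathbb R^m$ if no $\xi\ne0$ satisfies $\xi\cdot e_n\ge0$ for all $n$. The convex cone it generates is then $\mathbb R^m$. Expressing the coordinate vectors and their opposites in this cone, we obtain finitely many continuous functions $\beta_n$ with
$$\zeta=\sum_n\beta_n(\zeta)e_n,\qquad 0\le\beta_n(\zeta)\le C|\zeta|. \tag{5.1}$$

**Proposition 5.3.** *One has $T_*(b)\ge T_j$ for $1\le j\le m$.*

*Proof.* Let $T<T'<T_j$. Consider a solution of (1.1) with $y(T)=0$ and $\|u\|_\infty\le\eta$, where $u=y_2$. Let $\tilde y$ be the linear trajectory issued from zero with the modified control $\tilde v=v+b_1\langle u^2,\phi_1\rangle$. Then $z=y-\tilde y$ satisfies the differential equations in (2.2) with
$$f_{ik}=b_1\langle u^2,\phi_k-\phi_1\rangle+b_2\mu_i\langle u^2,\phi_k\rangle .$$

We estimate these terms by duality. Let $\phi=\sum\xi_k\phi_k$ be a finite sum with $\sum\lambda_k\xi_k^2\le1$. Then $\|\Delta_\alpha\phi\|_{L^2}\le C$, so $\phi$ is bounded in $L^2(0,1)\cap H^2(\frac12,1)$. Since $\phi(1)=0$, we have $\int(1-x)^{-1}\phi^2\le C$. The function $\tilde\phi=\sum\xi_k(\phi_k-\phi_1)=\phi+\phi'(1)\phi_1$ vanishes at $1$ together with its derivative, so $\int(1-x)^{-3}\tilde\phi^2\le C$. Recalling that $b_2=0$ when $d=3$, we get
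$$\sum_{i,k}\lambda_k^{-1}\|f_{ik}\|_{L^2}^2\le C\|u^2\|_*^2\le C\eta^2\|u\|_*^2 .$$
With $e=\|y_0\|_\infty+\eta\|u\|_*$, estimate (2.3) gives $\|z\|_{L^2(Q_T)}+\|z(T)\|_{H^{-1}_\alpha}\le Ce$.

Now $\tilde y(T)=-z(T)$ and $\Pi(\tilde y(T))=0$. By Proposition 4.1, $\tilde v$ extends to an element of $\mathcal N_{T'}$ with $\|u_{\tilde v}-u\|_{L^2(Q_{T'})}\le Ce$, where $u$ is extended by zero. By (3.3), (3.5) and Lemma 3.2,
$$-\Pi_j(y_0)\ge q_j(\tilde v)-Ce(\|u\|_*+e)\ge c\|u\|_*^2-Ce^2 .$$
For small $\eta$ this implies $\Pi_j(y_0)\le C\|y_0\|^2_\infty$. That inequality fails for $y_0=\delta\Psi_j$ with small $\delta>0$. By Proposition 2.1 b), these data have no small null control at time $T$. ∎

### 5.2. Proof of Theorem 1.1

Fix $x_1\in(x_0,1)$ and put $I=(x_0,x_1)$. Choose $\bar y\in C_c^\infty(x_1,1)^2$ with $\Pi_1(\bar y)>0$. Suppose that a solution joins $\delta\bar y$ to $0$ in a time $T\le1$, and write $u=y_2$. Extended by zero in time, $y$ solves the equations in $\mathbb R\times(0,x_1)$. The constants below do not depend on $T$, $\delta$ or $v$.

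**Step 1: an a priori bound.** Let $\chi=(x-x_0)(x_1-x)$ and $\mathcal L=b_1-b_2(\Delta_\alpha+\sigma)$. We claim that, for a suitable $\sigma$, there are $\vartheta,\rho\in C^\infty(\bar I)$ such that $\rho>0$ on $\bar I$, $\mathcal L\vartheta=\chi^8\rho$, and $\vartheta$ vanishes to order at least $8$ at both endpoints.

If $b_2=0$, take $\vartheta=\chi^8/b_1$ and $\sigma=0$. Otherwise, by Sturm's theorem, we can take $\sigma$ so large that every nonzero solution of $\mathcal Lf=0$ changes sign in $I$. Let $f_1,f_2$ be a basis of solutions. As $\rho>0$ varies, the vectors $(\int_I\chi^8\rho f_i)_{i=1,2}$ form a convex cone contained in no closed half-plane. This cone is $\mathbb R^2$, so both integrals vanish for some $\rho>0$. Solve $\mathcal L\vartheta=\chi^8\rho$ with zero Cauchy data at $x_0$. By Green's formula, the Cauchy data vanish at $x_1$ too, and the claim follows.

Extend $\vartheta$ by zero and test (1.1) with $e^{\sigma t}\big(\vartheta,-(\Delta_\alpha+\sigma)\vartheta\big)$. The terms in $y_1$ cancel, leaving
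$$\int_0^T\!\!\int_Ie^{\sigma t}\big(\chi^8\rho\,u^2+Ru\big)=0,\qquad R=a_1\vartheta-(\Delta_\alpha+\sigma+a_2)(\Delta_\alpha+\sigma)\vartheta .$$
Since $|R|\le C\chi^4$, we get $\int_0^T\!\int_I\chi^8u^2\le CT$. Fix an interval $I'\Subset I$. For small $T$,
$$N:=\|u\|_{L^2((0,T)\times I')}\le1 .$$

**Step 2: interior regularity.** Let $J'\Subset J\subset I'$ be open intervals. Suppose that $z_t-\Delta_\alpha z=g$ in $\mathbb R\times J$, with $z$ supported in $0\le t\le1$. Then
$$\|z\|_{L^r(\mathbb R\times J')}\le C\big(\|g\|_{L^p(\mathbb R\times J)}+\|z\|_{H^{-2}(\mathbb R\times J)}\big)\qquad\text{if }\ 0\le\tfrac1p-\tfrac1r<\tfrac23 .$$
Indeed, the Duhamel integral of $g$ for the Dirichlet problem in $J$ is estimated by the $L^p$–$L^r$ heat bounds and Young's inequality. The remainder solves the homogeneous equation and is estimated by hypoellipticity.

Since $y_1=u_t-\Delta_\alpha u-a_2u-b_2u^2$ and $L^1\subset H^{-2}$, we have $\|y\|_{H^{-2}(\mathbb R\times I')}\le CN$. Apply the estimate with $(p,r)=(1,\frac83)$, first to $y_1$, whose source is $a_1u+b_1u^2$, and then to $y_2$. Continue on nested intervals with $(\frac43,4)$ and $(2,\infty)$. As $N\le1$, we obtain $|y|\le CN$ for all times in a neighbourhood of a fixed point $\bar x\in I'$.

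**Step 3: conclusion.** A cutoff in $x$ shows that $y$ is a finite energy solution on $(0,T)\times(0,\bar x)$, with zero initial datum. We may therefore apply the weak maximum principle to each component. The quantity $Y(t)=\|y\|_{L^\infty((0,t)\times(0,\bar x))}$ is finite, because $u$ and the source of $y_1$ are bounded. It satisfies
$$Y(t)\le CN+C\int_0^t(Y+Y^2)\,ds .$$
Hence $Y(T)\le2CN$ for small $T$. By (3.3) and (3.5),
$$-\delta\,\Pi_1(\bar y)=\iint_{Q_T}e^{\Lambda_1t}w_1u^2\ge cN^2-CTN^2 .$$
The right-hand side is nonnegative for small $T$, a contradiction. ∎

### 5.3. Proof of Theorem 1.2

a) By (3.4), each $K_j$ is positive for large $|\omega|$. If some $K_j$ does not take both signs, then $T_j=+\infty$ by (3.6). Proposition 5.3 gives $T_*(b)=+\infty$.

Conversely, suppose that every $K_j$ takes both signs. Fix a nonzero $v\in\mathcal N_1$. For $\omega_0\ne0$, let $v_L\in\mathcal N_{L+1}$ be the convolution of $v$ with $L^{-1/2}e^{-\Lambda_jt/2}\cos(\omega_0t)\mathbf 1_{(0,L)}(t)$. By (3.6) and Fejér's theorem,
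$$q_j(v_L)\to\tfrac12K_j(\omega_0)\,|\hat v(-\tfrac12\Lambda_j+i\omega_0)|^2\qquad(L\to\infty).$$
The zeros of $\hat v$ are isolated. So, for some $L$, there are $v_j^\pm\in\mathcal N_L$ with $\pm q_j(v_j^\pm)>0$ for all $j$.

List these $2m$ controls periodically as $\bar v_0,\bar v_1,\dots$, and put $v_n=\bar v_n(\cdot-nL)$. Given $\xi\ne0$, choose $j$ with $\Lambda_j$ maximal among the indices where $\xi_j\ne0$. By (3.6),
$$e^{-\Lambda_jnL}\,\xi\cdot q(v_n)=\xi_jq_j(\bar v_n)+o(1)\qquad(n\to\infty),$$
and this is negative for some $n$. Thus the vectors $q(v_n)$ positively span $\mathbb R^m$. With $\beta_n$ as in (5.1), set $\Theta(\zeta)=\sum\beta_n(\zeta)^{1/2}v_n$. The $u_{v_n}$ live on non-overlapping time intervals, so $q(\Theta(\zeta))=\zeta$. Proposition 5.2 gives $T_*(b)<+\infty$.

b) By Lemma 3.2, the infimum in the statement is $T_1$, and $T_*(b)\ge T_1$ by Proposition 5.3. For $T>T_1$, choose $v^\pm\in\mathcal N_T$ with $q_1(v^\pm)=\pm1$. Apply Proposition 5.2 with $\Theta(\zeta)=\zeta_+^{1/2}v^++\zeta_-^{1/2}v^-$. ∎

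### 5.4. Proof of Theorem 1.3

For part a), write $\varepsilon=h^2$ and $\tau_*=c_\alpha\sqrt{3/5}$.

**Step 1: the lower bound.** Let $0<\tau<\tau_*$, and choose $\theta$ with $5/3<\theta<(c_\alpha/\tau)^2$. By (3.4), for small $h$,
$$K_1(\omega)\ge ch^2|\omega|^{-3}\qquad(|\omega|\ge\theta h^{-2}).$$
For all $\omega\ne0$ we also have $|K_1(\omega)|\le CW(-\frac12\Lambda_1+i\omega)$. By (3.6) and Proposition 4.3 a), $q_1\ge0$ on $\mathcal N_{\tau h}$ for small $h$. Proposition 5.3 gives $T_*(b)\ge\tau h$.

For the upper bound, fix $\tau>\tau_*$. It suffices to show that every sequence $h\to0$ has a subsequence along which $T_*(b)\le\tau h$.

**Step 2: a basis of lost directions adapted to short times.** By Vandermonde's determinant, there is an invertible matrix $(\gamma_{kj})$ with $\sum_j\gamma_{kj}e^{\Lambda_jt}=t^k+O(t^m)$ for $0\le k<m$. The function $\varphi=\varphi^{(k)}=\sum_j\gamma_{kj}e^{\Lambda_jt}\Psi_j$ is independent of $h$ and satisfies
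$$(\partial_t+\Delta_\alpha)\varphi_1=-\varphi_2,\qquad(\partial_t+\Delta_\alpha)\varphi_2=-a_1\varphi_1-a_2\varphi_2 .$$
It is analytic in $(t,r)$ near the origin, where $r=1-x$. Moreover, $r^2$ divides $\varphi_1$, $r$ divides $\varphi_2$, and $\partial_r\varphi_2|_{r=0}=t^k+O(t^{k+1})$.

Let $p_1,p_2$ be the lowest nonzero homogeneous parts of $\varphi_1,\varphi_2$, for the ordinary degree in $(t,r)$. In $\partial_t+\Delta_\alpha$, only $\partial_r^2$ lowers this degree by two. So the equations give $\partial_r^2p_1=-p_2$ and then $\partial_r^2p_2=0$. Hence $p_2=t^kr$ and $p_1=-t^kr^3/6$. For $0\le t\le\tau$ and $0\le s\le1/h$ it follows that
$$h^{-k-3}\,b\cdot\varphi^{(k)}(ht,1-hs)=t^k\Big(s-\frac{s^3}6\Big)+O\big(h(1+s)^{k+4}\big). \tag{5.2}$$
Let $P_h$ be the invertible matrix $(h^{-k-8}\gamma_{kj})$. Then
$$P_hq(v)=\Big(h^{-k-8}\iint b\cdot\varphi^{(k)}\,u_v^2\,dx\,dt\Big)_{0\le k<m}.$$

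**Step 3: the drift of a packet.** Let $(v_h)$ be a packet of frequency $\theta$ in $J\subset[0,\tau]$. Along a subsequence, the probability measures $h|v_h(ht)|^2dt$ converge weakly to a probability measure $\mathfrak m$ on $J$. By Plancherel's theorem, Lemma 3.1 and Proposition 4.3 b),
$$\int_{\mathbb R}\int_0^{1/h}\big|h^{-2}u_{v_h}(t,1-hs)-\Phi_\theta(s)v_h(t)\big|^2(1+s)^{m+3}\,ds\,dt\to0. \tag{5.3}$$
Also $\int(t/h)^kv_h^2\,dt\to0$. To see this, replace $(t/h)^k$ by $\rho(t/h)$ with $\rho\in C_c^\infty(\mathbb R)$. Its Fourier transform decays rapidly beyond the scale $h^{-1}$, while $v_h$ and $\overline{v_h}$ concentrate at the frequencies $\pm\theta h^{-2}$. For the same reason, the integrals of $(t/h)^kv_hv_h'$ and $(t/h)^kv_h\overline{v_h'}$ tend to zero when $(v_h')$ is a packet of a different frequency.

A direct computation gives
$$\int_0^\infty\Big(s-\frac{s^3}6\Big)|\Phi_\theta|^2ds=\frac1{4\theta}\int_0^\infty\Big(s^3-\frac{s^5}6\Big)e^{-s\sqrt{2\theta}}ds=\frac{3\theta-5}{8\theta^4}.$$
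Together with (5.2) and (5.3), this yields
$$P_hq\big(\sqrt2\,\Re v_h\big)\to\frac{3\theta-5}{8\theta^4}\Big(\int t^k\,d\mathfrak m\Big)_{0\le k<m}. \tag{5.4}$$
Furthermore, the cross terms of $P_hq$ between real parts of packets of different frequencies tend to zero.

**Step 4: the upper bound.** Choose countably many packets $(v_{h,n})$, with pairwise distinct frequencies, as follows.

- In each subinterval of $[0,\tau]$ with rational endpoints, take a packet of frequency greater than $5/3$.
- Fix $\tau'\in(\tau_*,\tau)$ and take $m$ packets in $[0,\tau']$ of frequencies less than $5/3$. They exist because $(c_\alpha/\tau')^2<5/3$.

Extract a diagonal subsequence along which all the measures converge. Then translate the last $m$ packets inside $[0,\tau]$, so that the supports of their limit measures together contain at least $m$ points. Let $e_n$ be the resulting limits in (5.4).

Suppose that $\xi\cdot e_n\ge0$ for all $n$, and let $p(t)=\sum_{k<m}\xi_kt^k$. The packets of the first kind force $p\ge0$ on $[0,\tau]$. Those of the second kind give $\int p\,d\mathfrak m\le0$, so $p$ has $m$ zeros and $\xi=0$. Thus the $e_n$ positively span $\mathbb R^m$.

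With $\beta_n$ as in (5.1), the finite sum
$$\Theta_h(\zeta)=\sum_n\sqrt{2\beta_n(\zeta)}\;\Re v_{h,n}\in\mathcal N_{\tau h}$$
satisfies $|P_hq(\Theta_h(\zeta))-\zeta|\le o(1)|\zeta|$, uniformly in $\zeta$. For small $h$ in the subsequence, Proposition 5.2 gives $T_*(b)\le\tau h$. This proves a).

**Step 5: proof of b).** The function $\phi_1$ is positive, while $\phi_2$ is first negative and then positive on $(0,1)$. The Wronskian $x^\alpha(\phi_1\phi_2'-\phi_2\phi_1')$ vanishes at both ends and has derivative $-(\lambda_2-\lambda_1)\phi_1\phi_2$. It is therefore positive on $(0,1)$. So $\phi_2/\phi_1$ increases to its limit $1$ at $x=1$, and $\phi_2<\phi_1$.

Take $(n_1,l_1)=(2,1)$. Since $0<1+\varepsilon\mu_2\le1+\varepsilon\mu_1$,
$$(\mu_2-\mu_1)\,w_1=(1+\varepsilon\mu_2)\phi_2-(1+\varepsilon\mu_1)\phi_1<0\quad\text{on }(0,1).$$
By (3.3), no solution with $\Pi_1(y_0)<0$ ever reaches zero. ∎

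**Remark.** Three points are left open: controllability at the time $T_*(b)$ itself, an exact formula for $T_*(b)$ when $m\ge2$, and whether large controls can succeed at times between $T_0$ and $T_*(b)$.

## A. Appendix

### A.1. Proof of Proposition 2.1

For $v=0$, use Duhamel's formula and the contractivity of $e^{t\Delta_\alpha}$ on $L^\infty$. For $y_0=0$ and $g=0$, fix $\sigma>\mu_2$ and write
$$e^{-\sigma t}y_2(t,x)=\frac1{2\pi}\int e^{i\omega t}G(x,\sigma+i\omega)\,\hat v(\sigma+i\omega)\,d\omega .$$
By Lemma 3.1, $\sup_x|G(x,\sigma+i\omega)|\le C(1+|\omega|)^{-1}$. The Cauchy–Schwarz inequality gives $\|y_2\|_\infty\le C\|v\|_{L^2}$, which proves a).

In b), uniqueness follows from the second estimate of a) and Gronwall's lemma. The other claims follow from the first estimate and the contraction principle for $y_2$ in $L^\infty(Q_T)$. ∎

### A.2. Proof of Lemma 4.2

Let $m_r(\zeta)=\Re\sqrt{r^2-\zeta^2}$ and
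$$U(\zeta)=\int_1^\infty\big(m_r(\zeta)-r\big)\,r^{-3/2}dr,\qquad U_T(\zeta)=\frac{T\Omega_T}4\Big(U\big(\zeta/\Omega_T\big)-2\Big).$$
Since $|m_r-r|\le|\zeta|^2/r$, the function $U_T$ is continuous, and harmonic outside $S_T$.

*Property 1.* For real $x$, write $\int_1^\infty=\int_0^\infty-\int_0^1$ and rescale the first integral. This gives
$$U(x)-2=-\gamma\sqrt{|x|}-\int_0^1\sqrt{(r^2-x^2)_+}\;r^{-3/2}dr .$$
Here, by the substitution $r=t^{-1/2}$ and analytic continuation of Euler's beta integral,
$$\gamma=\int_0^\infty\Big(r-\sqrt{(r^2-1)_+}\Big)\frac{dr}{r^{3/2}}=-\frac{\Gamma(-\frac14)\Gamma(\frac32)}{2\,\Gamma(\frac54)}=\frac{4\sqrt2\,\pi^{3/2}}{\Gamma(1/4)^2}.$$
Property 1 follows, because $T\sqrt{\Omega_T}\,\gamma/4=c_\alpha\gamma/4=\ell\sqrt2$ and $T\Omega_T=c_\alpha^2/T$.

*Property 2.* We have $m_r\ge|\Im\zeta|$ and $m_r\ge r-|\zeta|^2/r$. Hence $m_r-r-|\Im\zeta|\ge-\min(r,2|\zeta|)$. Integration gives $U(\zeta)\ge2|\Im\zeta|-C|\zeta|^{1/2}$.

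*Property 3.* We start from the identity
$$m_r(\zeta)-r=\frac1\pi\int_r^\infty\log\Big|1-\frac{\zeta^2}{t^2}\Big|\,d\sqrt{t^2-r^2}.$$
Both sides are real parts of functions holomorphic in the slit plane. These functions vanish at $0$ and have the same derivative along the imaginary axis, which proves the identity. Consequently,
$$U(\zeta)=\int_1^\infty\log\Big|1-\frac{\zeta^2}{t^2}\Big|\,dn(t),\qquad n(t)=\frac1\pi\int_1^t\sqrt{t^2-r^2}\,\frac{dr}{r^{3/2}} .$$
We have $n(t)\le2t/\pi$, and splitting the integral for $n'$ at $r=t/2$ shows that $0\le n'\le C$.

Put $n_T(t)=\frac14T\Omega_T\,n(t/\Omega_T)$, define $t_k$ by $n_T(t_k)=k$, and set
$$\mathcal M_T(\zeta)=e^{-T\Omega_T/2}\prod_{k\ge1}\Big(1-\frac{(\zeta+i)^2}{t_k^2}\Big).$$
Since $t_k\ge2\pi k/T$, this function has exponential type at most $T/2$. For $\zeta=\omega+i$ with $\omega$ real,
$$\log|\mathcal M_T(\omega)|-U_T(\zeta)=\int_{\Omega_T}^\infty\log\Big|1-\frac{\zeta^2}{t^2}\Big|\,d\big(\lfloor n_T\rfloor-n_T\big).$$
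After integration by parts, this is bounded in modulus by the total variation of $\log|1-\zeta^2/t^2|$ on $t\ge1$. That function has at most two intervals of monotonicity, because $|1-\zeta^2/t^2|^2$ is quadratic in $t^{-2}$. Also $|\zeta|^{-2}\le|1-\zeta^2/t^2|\le1+|\zeta|^2$. So the variation is at most $C\log(2+|\omega|)$.

Finally, since $0\le n_T'\le CT$,
$$0\le U_T(\omega+i)-U_T(\omega)\le CT\int_{\mathbb R}\log(1+t^{-2})\,dt .$$
This proves property 3. ∎
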